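# Transitive Decision Rules without Commensurability: A Classification for Equiprobable or Atomless Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fargier and Perny showed that comparing acts state by state forces an oligarchy of states, and left open which qualitative models exist without their independence axiom. We replace that axiom by the sole requirement that the scale of consequences be ordinal. We then determine all the reflexive and transitive preferences, complete or not, that obey Savage's sure-thing and state-independence postulates. We assume that acts have finite range, that there are enough consequences, and that beliefs are either uniform on finitely many states or complete and atomless in Savage's sense. Each such preference is given by an explicit rule, built from a unique probability and a unique partition of the probability scale into intervals. A condition on the lengths of the intervals tells exactly which partitions occur. With $n\ge2$ equally likely states there are between $\frac7{16}2^n$ and $\frac34 2^n$ rules, of which two are complete. For finitely many states ranked by plausibility, we also show that a monotone, quasi-transitive, ordinal sure-thing preference that respects the ranking gives a maximin or a maximax veto to a decisive set of most plausible states.

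## 1 INTRODUCTION

Expected utility (Savage, 1954) and qualitative utility (Dubois and Prade, 1995) both ask the Decision Maker (DM) how degrees of belief compare with degrees of satisfaction. Fargier and Perny (1999) asked what remains of decision theory without this commensurability. Their axiom of Qualitative Independence (QI) lets the comparison of two acts depend only on which act is better in each state. Together with the transitivity of strict preference, it forces an oligarchy of states. Related work concluded that this approach conflicts with probabilistic beliefs (Dubois et al., 1997, 2002, 2003; see also Bouyssou and Pirlot, 2008).

QI asks for more than the absence of commensurability, since it also forbids comparing a consequence obtained in one state with a consequence obtained in another. Fargier and Perny therefore closed their paper by proposing to keep ordinality and give up independence. They offered two kinds of examples. Rules that use a fixed reference act were later studied by Perny and Rolland (2006). Qualitative stochastic dominance needs no reference. Our aim is to find all the models that, like the latter, use nothing about consequences except their order.

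The closest results assume complete preferences. In social choice, d'Aspremont and Gevers (1977) proved that an anonymous, strongly Paretian, separable and ordinal *weak order* is leximin or leximax. Without separability one obtains rank dictatorships (Gevers, 1979; Roberts, 1980) and quantiles (Chambers, 2007; Rostek, 2010). Completeness already excludes stochastic dominance, so these results do not answer the question. There are also transitive relaxations of stochastic dominance (Leshno and Levy, 2002; Müller and Wiesel, 2026), but they use distances between consequences.

Our main result, Theorem 1, gives the full answer for transitive preferences obeying Savage's sure-thing and state-independence postulates, when beliefs are equiprobable or atomless and the scale of consequences is rich enough. The place of the utility function is taken by a *coarsening* of the probability scale into intervals, which can be elicited from two-outcome gambles. For $n$ equally likely states, the theorem removes completeness from the d'Aspremont–Gevers theorem, and the number of solutions rises from two to the order of $2^n$. We have not found this family in the literature, apart from its four familiar members.

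Section 2 presents the rules and Section 3 the axioms. Section 4 proves the representation theorem. Section 5 turns to finitely many states that are only ranked by plausibility, and proves a counterpart of the oligarchy theorem that does not use QI.

## 2 EXAMPLES AND MOTIVATION

Let $S$ be a set of states, whose subsets are the events. The set $X$ of consequences is linearly ordered, indifferent consequences being identified. An act is a map $f:S\to X$ with finite range. We identify $x\in X$ with the corresponding constant act, and write $fAg$ for the act equal to $f$ on $A$ and to $g$ elsewhere. The DM's preference is $\succsim$, with strict part $\succ$ and symmetric part $\sim$.

### 2.1 FOUR FAMILIAR RULES

Let $P$ be a finitely additive probability on $S$. For acts $f,g$ put

$$F(x)=P(f\le x),\qquad G(x)=P(g\le x),\qquad d(x)=G(x)-F(x).$$

Thus $d(x)$ is the advantage of $f$ over $g$ in the probability of exceeding $x$. We call $d$ the *difference* of the pair $(f,g)$. The following rules use only the order of $X$.

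- *Stochastic dominance*: $f\succsim g$ iff $d\ge0$. This is the relation $\Delta^+$ of Fargier and Perny.
- *Leximin*: $f\succsim g$ iff $d=0$ or the first nonzero value of $d$ is positive.
- *Leximax*: $f\succsim g$ iff $d=0$ or the last nonzero value of $d$ is positive.
- The intersection of leximin and leximax.

**Example 1** *Take two equally likely states. All four rules give $(3,1)\succ(1,2)$ and $(1,3)\succ(2,1)$. Yet the pairs $((3,1),(1,2))$ and $((2,1),(1,3))$ have the same winner in each state. So these rules violate QI, although they never compare a belief with a consequence.*

### 2.2 FLANKED DOMINANCE

Call $P$ *divisible* in either of two cases:

- $S$ has $n$ elements and $P$ is uniform;
- every event $A$ has subevents of all probabilities in $[0,P(A)]$.

The range $\Lambda$ of $P$ is then $\{0,1/n,\dots,1\}$ or $[0,1]$. In both cases an event $A$ has a subevent of any probability $t\in\Lambda$ with $t\le P(A)$.

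A level $x$ is a *deficit* if $d(x)<0$. The best advantages on its two sides are

$$a(x)=\max\big(\{0\}\cup\{d(y):y<x\}\big),\qquad b(x)=\max\big(\{0\}\cup\{d(z):z>x\}\big).$$

Since $F$ and $G$ are nondecreasing, at every deficit we have

$$a(x)\le G(x)<F(x)\le 1-b(x).\tag{1}$$

**Definition 1** *A* coarsening *is a partition of $\Lambda$ into at least two intervals of $\Lambda$, called classes. A class may be a single point, and need not contain its endpoints. We write $u\approx v$ when $u$ and $v$ are in the same class. The associated* flanked dominance *rule is*

$$f\succsim g\iff a(x)\approx 1-b(x)\ \text{ at every deficit }x.\tag{2}$$

The partition into points gives stochastic dominance. Separating $\{0\}$ from the rest gives leximin, separating $\{1\}$ gives leximax, and separating both gives their intersection.

**Example 2** *Let $\Lambda=[0,1]$, and let $[0.1,0.9]$ be the only class that is not a point. A deficit is then tolerated when there is an advantage of at least $0.1$ on each side of it. Let $f$ yield $2$ with probability $0.6$, and $4$ otherwise. Let $g$ yield $1$ with probability $u$, and $3$ otherwise. If $u=0.2$, then $d$ takes the successive values $0.2,-0.4,0.4$, and $f\succ g$. If $u=0.05$, the acts are incomparable. None of the four familiar rules distinguishes these two situations.*

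**Example 3** *Take three equally likely states and the classes $\{0,1/3\}$ and $\{2/3,1\}$. Rule (2) gives $(0,3,3)\succsim(2,2,2)\succsim(1,1,3)$, but not $(0,3,3)\succsim(1,1,3)$.*

Some coarsenings must therefore be excluded. Write $|C|=\sup C-\inf C$ for the length of a class.

**Definition 2** *A coarsening is* admissible *if, for any two classes $C<C'$,*

$$|C'|\le\inf C\qquad\text{or}\qquad |C|\le 1-\sup C'.\tag{3}$$

In words, one of the two classes is short enough to fit on the far side of the other. This is automatic when one of them is a point, so the coarsening of Example 2 is admissible. So is $\{0,1/4\},\{1/2,3/4\},\{1\}$ for four states.

## 3 AN ORDINAL VERSION OF SAVAGE'S FRAMEWORK

We now start from a preference over acts, with no probability given.

### 3.1 THE AXIOMS

An event $A$ is *null* if $fAh\sim gAh$ for all $f,g,h$. The first three axioms are Savage's, without completeness.

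**Axiom T.** $\succsim$ is reflexive and transitive.

**Axiom S2 (Sure-thing principle).** $fAh\succsim gAh\iff fAh'\succsim gAh'$.

**Axiom S3 (State independence).** $S$ is not null. If $A$ is not null, then $xAh\succsim yAh\iff x\ge y$.

The next axiom replaces QI, and follows from it under S3. It is the ordinal level comparability of social choice theory. We avoid the name "ordinal invariance", which Dubois et al. (2003) use for QI.

**Axiom OS (Ordinal scale).** If $\varphi:f(S)\cup g(S)\to X$ is strictly increasing, then $f\succsim g\iff\varphi\circ f\succsim\varphi\circ g$.

Define the likelihood relation by $A\succsim_L B\iff xAy\succsim xBy$, where $x>y$. By OS, the choice of $x$ and $y$ is irrelevant.

**Axiom B (Beliefs).** One of the following holds.

- **B1 (Equiprobable).** $S$ is finite and $\{s\}\sim_L\{t\}$ for all states $s,t$.
- **B2 (Atomless).** $\succsim_L$ is complete. Whenever $A\succ_L B$, there is a finite partition of $S$ each of whose cells $E$ satisfies $A\succ_L B\cup E$.

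The partition condition in B2 is Savage's postulate P6′. Finally, we need enough consequences.

**Axiom R (Richness).** $X$ is infinite, or $S$ has $n$ elements and $X$ has at least $3n$.

### 3.2 REDUCTION TO DISTRIBUTION FUNCTIONS

Under OS and R we may assume that $X=\mathbb R$. Indeed, compare two real-valued acts by embedding their values increasingly into $X$. This is possible by R, and by OS the outcome does not depend on the embedding. The resulting relation determines the original one, and has the same null events and likelihood relation. It satisfies the same axioms, since each instance of an axiom involves finitely many values, and at most $3n$ when there are $n$ states. Rule (2) is also unaffected by increasing embeddings. **We take $X=\mathbb R$ in all proofs.**

The next proposition adapts Savage's passage from acts to lotteries.

**Proposition 1** *Under T, S2, S3, OS, B and R, the relation $\succsim_L$ is represented by a unique divisible probability $P$, and:*

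*i) acts with the same distribution are indifferent;*

*ii) $d\ge0$ implies $f\succsim g$;*

*iii) whether $f\succsim g$ depends only on the difference $d$.*

*Proof.* If $f\ge g$ pointwise, change $g$ into $f$ successively on the events where both are constant. By S3 and T, $f\succsim g$.

The relation $\succsim_L$ is reflexive and transitive, with $A\succsim_L\emptyset$ and $S\succ_L\emptyset$. By S2, $A\succsim_LB\iff A\cup E\succsim_L B\cup E$ whenever $E$ is disjoint from $A\cup B$. Under B1, these properties show that $\succsim_L$ compares cardinalities. Under B2 we use Savage's theorem (see Fishburn, 1970, Theorem 14.2): a complete relation with these properties and the partition condition is represented by a unique finitely additive probability, which takes all values in $[0,P(A)]$ on the subevents of each $A$. In both cases S3 shows that the null events are those of probability zero.

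i) Suppose an act is constant on each of two disjoint equiprobable events. By S2 and the definition of $\succsim_L$, exchanging its two values there gives an indifferent act.

Now let $f,g$ have the same distribution. For $x\ne y$, draw an arc $x\to y$ of weight $P(f=x,g=y)$ when this weight is positive. Inflow equals outflow at each vertex, so if there is an arc there is a directed cycle. Let $t$ be the least weight on the cycle. For each of its arcs $x\to y$, change $f$ to $y$ on a subevent of $[f=x,g=y]$ of probability $t$. This operation is a product of exchanges. It removes an arc and creates none. After finitely many steps we obtain an act that is indifferent to $f$ and equals $g$ outside a null event.

ii) For the finitely many values $t$ of $F$ and $G$, choose nested events $E_t$ with $P(E_t)=t$, $E_0=\emptyset$ and $E_1=S$. By i) we may suppose that $[f\le x]=E_{F(x)}$ and $[g\le x]=E_{G(x)}$ for all $x$. We call such a pair *aligned*. For an aligned pair, $d\ge0$ gives $f\ge g$.

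iii) Let $\mu,\nu$ be the distributions of $f,g$. By i) we may suppose that $f=g$ outside an event $A$, each $x$ having mass $\min(\mu(x),\nu(x))$ there. On $A$, the acts $f$ and $g$ then give $x$ the masses $(\mu(x)-\nu(x))^+$ and $(\nu(x)-\mu(x))^+$, which depend only on $d$. Two pairs with the same difference can thus be given the same $A$ and the same restrictions to $A$. Apply S2. ∎

## 4 THE TRANSITIVE ORDINAL MODELS

### 4.1 THE REVEALED COARSENING

In this subsection $\succsim$ satisfies the hypotheses of Proposition 1. Write $\langle x,u,y\rangle$ for an act yielding $x$ with probability $u$, and $y$ otherwise. For $u<v$ in $\Lambda$, define

$$u\approx v\iff\langle2,v,4\rangle\succsim\langle1,u,3\rangle,\tag{4}$$

and extend $\approx$ by reflexivity and symmetry. Thus $u\approx v$ when the DM accepts that the risk of the bad prize rises from $u$ to $v$, provided both prizes improve. By OS, any four increasing prizes give the same test.

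**Lemma 1** *The relation $\approx$ is the equivalence relation of a coarsening.*

*Proof.* If $u\approx v$ and $u\le u'<v'\le v$, then $u'\approx v'$ by Proposition 1 ii) and T. If $u<v<w$ and $u\approx v\approx w$, then

$$\langle3,w,6\rangle\succsim\langle2,v,5\rangle\succsim\langle1,u,4\rangle,$$

so $u\approx w$. These two facts make $\approx$ an equivalence relation whose classes are intervals. Finally, $0\approx1$ would mean $2\succsim3$, contrary to S3. ∎

The next two lemmas show that the tests (4) determine the whole preference.

**Lemma 2** *If $f\succsim g$, then $a(x)\approx1-b(x)$ at every deficit $x$.*

*Proof.* By OS, assume that the acts take values in $\{1,\dots,m\}$ and that the deficit is an integer $k$ with $1<k<m-1$. Some of these values may be unused. Put $a=a(k)$, $b=b(k)$ and $c=-d(k)>0$. By (1), $a+b+c\le1$.

Fix $t\in\Lambda$ with $a\le t\le1-b-c$. Define four distribution functions on $\{1,\dots,m\}$, equal to $1$ at $m$:

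| | $1\le i<k$ | $i=k$ | $k<i<m$ |
|---|---|---|---|
| $F'(i)$ | $\max(G(i)-a,0)$ | $F(k)$ | $\min(F(i),1-b)$ |
| $G'(i)$ | $\max(G(i),a)$ | $G(k)$ | $\min(F(i)+b,1)$ |
| $F''(i)$ | $t-a$ | $t+c$ | $t+c$ |
| $G''(i)$ | $t$ | $t$ | $t+c+b$ |

They take values in $\Lambda$, and are nondecreasing by (1). Let $f',g',f'',g''$ be corresponding acts. The definitions of $a$ and $b$ give $F'\le F$ and $G'\ge G$, so $f'\succsim f\succsim g\succsim g'$. Both $G'-F'$ and $G''-F''$ equal $a,-c,b$ in the three columns. Hence $f''\succsim g''$ by Proposition 1 iii). By dominance,

$$\langle k,t+c,m\rangle\succsim f''\succsim g''\succsim\langle1,t,k+1\rangle.$$

So $t\approx t+c$ for every $t\in\Lambda\cap[a,1-b-c]$.

Let $j$ be the largest integer with $a+jc\le1-b$. Then $a\approx a+c\approx\dots\approx a+jc$. The last point lies between $1-b-c$ and $1-b$, which are equivalent. Hence $a\approx1-b$. ∎

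For the converse we repeat a small trade-off many times. This device is classical in characterizations of leximin (d'Aspremont and Gevers, 1977; see also Fleurbaey and Tungodden, 2010, and Sakamoto, 2025). Here we must also ensure that the trade-offs needed for different deficits do not interfere.

**Lemma 3** *If $a(x)\approx1-b(x)$ at every deficit $x$, then $f\succsim g$.*

*Proof.* **An elementary move.** Let $A,B,E$ be disjoint events with $P(A)<1-P(B)$ and $P(A)\approx1-P(B)$. Let $\alpha<\alpha'<\beta<\beta'$. Suppose that $h$ and $h'$ agree outside $A\cup B\cup E$, and that

- $h=\alpha$ on $A$, $h=\beta$ on $B$, and $h\le\beta$ on $E$;
- $h'=\alpha'$ on $A$, $h'=\beta'$ on $B$, and $h'\ge\alpha'$ on $E$.

Then $h'\succsim h$. Indeed, by S2 we may take both acts equal to $\beta$ outside $A\cup B\cup E$, and then

$$h'\ \ge\ \beta'B\alpha'\ \succsim\ \alpha A\beta\ \ge\ h,$$

where the middle comparison is (4).

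**Disjoint sources of compensation.** Take $f,g$ aligned, with values in $\{1,\dots,m\}$. We use the integer levels $0,\dots,m$, so that $d(0)=d(m)=0$. Put $U_i=[g\le i<f]$. By alignment:

- $P(U_i)=d(i)$ when $d(i)\ge0$;
- $U_i$ is empty when $d(i)\le0$;
- $i$ is a deficit whenever $[f\le i<g]$ is nonempty.

For each deficit $i$, let $y(i)$ be the least maximizer of $d$ on $\{0,\dots,i-1\}$, and $z(i)$ the least maximizer on $\{i+1,\dots,m\}$. Call these levels *peaks*. We have $P(U_{y(i)})=a(i)$ and $P(U_{z(i)})=b(i)$.

We claim that $U_q\cap U_p=\emptyset$ for peaks $q<p$. A common state would lie in every $U_j$ with $q\le j\le p$, so there would be no deficit between $q$ and $p$. Each of the ranges of maximization above would then contain both $p$ and $q$, or neither. Since $p$ is the least maximizer on one range, $d(q)<d(p)$. Since $q$ is a maximizer on one range, $d(p)\le d(q)$. This contradiction proves the claim.

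**From $g$ to $f$.** First raise $g$ to the value $p$ on $U_p$, for every peak $p$. From now on, the current act will be constant on each $U_p$, with a value in $[p,p+1)$.

Treat in turn the nonempty events $E=[f=j,g=k]$ with $j<k$. They are disjoint from all the $U_p$. The levels $j,\dots,k-1$ are deficits, so $y=y(j)$ and $z=z(j)$ satisfy $y<j$ and $z\ge k$. Let $\alpha\in[y,y+1)$ and $\beta\in[z,z+1)$ be the current values on $U_y$ and $U_z$, chosen arbitrarily in these intervals if the event is empty. Pick $\alpha'\in(\alpha,y+1)$ and $\beta'\in(\beta,z+1)$. Then

$$\alpha<\alpha'<j<k\le\beta<\beta'.$$

Since $a(j)\approx 1-b(j)$, the elementary move applies with $A=U_y$ and $B=U_z$. It lowers the act from $k$ to $j$ on $E$, raises it to $\alpha'$ on $U_y$ and to $\beta'$ on $U_z$, and yields a weakly preferred act.

The final act $h$ satisfies $h\succsim g$. It equals $f$ on $[f<g]$, satisfies $h<p+1\le f$ on each $U_p$, and equals $g\le f$ elsewhere. Hence $f\succsim h\succsim g$. ∎

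### 4.2 COARSENINGS COMPATIBLE WITH TRANSITIVITY

**Lemma 4** *Let $P$ be divisible. Flanked dominance on real-valued acts is transitive if and only if its coarsening is admissible.*

*Proof.* For classes $C<C'$, write $l,r$ for the infimum and supremum of $C$, and $l',r'$ for those of $C'$. Condition (3) fails exactly when

$$r'>l+l'\qquad\text{and}\qquad r'>l+1-r.\tag{5}$$

**Sufficiency.** Let $f\succsim g\succsim h$, with values in $\{1,\dots,m\}$ and distribution functions $F,G,H$ on the levels $0,\dots,m$. Put

$$d_1=G-F,\qquad d_2=H-G,\qquad d=d_1+d_2.$$

The functions $a_j,b_j$ refer to $d_j$, and $a,b$ refer to $d$.

Call a level $x$ *critical* if it is a deficit of $d_1$ or of $d_2$, and define its class to be the class of $G(x)$. These classes are nondecreasing in $x$. By (1) and (2):

- at a deficit $x$ of $d_1$, the class of $x$ contains $a_1(x)$, $F(x)$ and $1-b_1(x)$;
- at a deficit $x$ of $d_2$, it contains $a_2(x)$, $H(x)$ and $1-b_2(x)$.

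Let $x$ be a deficit of $d$. It is critical; let $C$ be its class. Both $F(x)$ and $H(x)$ lie in $C$. This is immediate if $d_1(x)$ and $d_2(x)$ are both negative. If only $d_1(x)$ is negative, use $G(x)\le H(x)<F(x)$. If only $d_2(x)$ is negative, use $H(x)<F(x)\le G(x)$.

We show that $1-b(x)\in C$. Let $w\ge x$ be the last critical level of class $C$, and choose $j$ with $d_j(w)<0$. Put $\beta=b_j(w)$, so that $1-\beta\in C$, and choose $z>w$ with $d_j(z)=\beta$.

Suppose that $z$ is critical. Its class $C'$ is then strictly above $C$. If $j=2$, we get $G(z)=H(z)-\beta\le1-\beta$, which is impossible because $G(z)\in C'$. So $j=1$, and $z$ is a deficit of $d_2$. On the one hand,

$$r'\ge G(z)=F(z)+\beta\ge F(w)+\beta>G(w)+\beta\ge l+1-r.$$

On the other hand, choose $y<z$ with $d_2(y)=a_2(z)\in C'$. As $H(x)\in C$, we have $H(y)\ge d_2(y)>H(x)$. Hence $y>x$ and $G(y)\ge l$. Therefore

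$$r'\ge G(z)>H(z)\ge H(y)=G(y)+d_2(y)\ge l+l'.$$

We have obtained (5), contrary to admissibility.

So $z$ is not critical, and $b(x)\ge d(z)\ge\beta$. Thus $F(x)\le1-b(x)\le1-\beta$, which proves that $1-b(x)\in C$.

Now apply this argument to the acts $m+1-h$, $m+1-g$, $m+1-f$, in this order, and to the image of the coarsening under $t\mapsto1-t$. That image is admissible. The three differences are read backwards, so $a$ and $b$ are exchanged and the two assumed preferences still hold. The conclusion becomes $a(x)\in C$. Hence $f\succsim h$.

**Necessity.** Suppose that $C<C'$ satisfy (5). Put $M_0=\max(l',1-r)$ and $c_0=r'-l-M_0>0$. Fix $0<\varepsilon<c_0/4$. Choose $u,v\in C$ and $u',v'\in C'$ within $\varepsilon$ of $l,r,l',r'$ respectively, and set

$$M=\max(u',1-v),\qquad c=v'-u-M.$$

Then $M\le M_0+\varepsilon$ and $c\ge c_0-3\varepsilon>\varepsilon$, so

$$M-c<M_0.\tag{6}$$

Consider acts $f,g,h$ with values in $\{1,\dots,7\}$ and the following distribution functions, whose values lie in $\Lambda$:

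| level | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $F$ | $0$ | $u+c$ | $u+c$ | $u+c$ | $v'$ | $v'$ |
| $G$ | $u$ | $u$ | $u$ | $v'$ | $v'$ | $v'$ |
| $H$ | $u$ | $u$ | $u+M$ | $u+M$ | $u+M$ | $1$ |
| $G-F$ | $u$ | $-c$ | $-c$ | $M$ | $0$ | $0$ |
| $H-G$ | $0$ | $0$ | $M$ | $-c$ | $-c$ | $1-v'$ |
| $H-F$ | $u$ | $-c$ | $M-c$ | $M-c$ | $-c$ | $1-v'$ |

Since $u<1-M\le v$, we have $u\approx1-M$, so $f\succsim g$. Since $u'\le M<v'$, we have $M\approx v'$, so $g\succsim h$.

Suppose that $f\succsim h$. The deficit at level 2 requires $\min(1-M+c,v')\in C$, hence $M-c\ge1-r$. The deficit at level 5 requires $\max(u,M-c)\in C'$, hence $M-c\ge l'$. Together these contradict (6). ∎

### 4.3 THE REPRESENTATION THEOREM

**Theorem 1** *Assume R. A preference on acts with finite range satisfies T, S2, S3, OS and B if and only if it is the flanked dominance rule (2) for a divisible probability $P$ and an admissible coarsening of the range of $P$. The probability and the coarsening are unique.*

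*Proof.* Under the axioms, Proposition 1 and Lemmas 1–3 give the representation. Lemma 4 shows that the coarsening is admissible.

Conversely, rule (2) is reflexive and satisfies OS. It is transitive by Lemma 4. It satisfies S2, because a part common to two acts does not affect their difference. If $d\ge0$, the rule gives $f\succsim g$. If $d\le0$ and $d\ne0$ it does not, because $a=b=0$ and $0\not\approx1$. It follows that the null events are those of probability zero, that S3 holds, and that $P$ represents $\succsim_L$. Axiom B then follows from divisibility.

The probability is unique by Proposition 1. For $u<v$, the pair in (4) has a difference with successive values $u,\ u-v,\ 1-v$. So rule (2) accepts that pair exactly when $u$ and $v$ are in the same class, and the coarsening is unique too. ∎

A DM with no utility function thus still has an attitude to risk, and the coarsening describes it entirely. This attitude cannot depend on the size of a deficit: in (2), only the advantages on its two sides matter.

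**Corollary 1** *The following hold for the preferences of Theorem 1.*

*i) Each is contained in leximin or in leximax, and these are the only complete ones.*

*ii) When $X=\mathbb R$, stochastic dominance is the only one that is closed under uniform limits of acts.*

*Proof.* i) Apply (3) to the classes of $0$ and of $1$: one of them is a point. The coarsening therefore refines that of leximin or that of leximax, and a finer coarsening gives a smaller relation. Leximin and leximax are linear orders on distributions, so neither has a proper complete subrelation on distributions.

ii) Stochastic dominance is closed, since it compares quantiles and these are continuous under uniform limits. For any other rule there are $u<v$ with $u\approx v$. Then $\langle\varepsilon,v,1+\varepsilon\rangle\succsim\langle0,u,1\rangle$ for $0<\varepsilon<1$, and this fails at $\varepsilon=0$. ∎

Part i) contains the d'Aspremont–Gevers theorem. Part ii) characterizes the relation $\Delta^+$ within our framework.

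For finitely many states, the vetoing *states* of Fargier and Perny give way to vetoing *ranks*. Write $f_{(1)}\le\dots\le f_{(n)}$ for the sorted values of $f$. Say that rank $k$ has a *veto* if $f\succsim g$ always implies $f_{(k)}\ge g_{(k)}$.

**Corollary 2** *Take $n\ge2$ equally likely states and at least $3n$ consequences. A preference satisfying T, S2, S3 and OS is determined by its set of vetoing ranks. The number $N_n$ of such preferences satisfies*

$$\tfrac7{16}\,2^n\le N_n\le\tfrac34\,2^n.$$

*Proof.* For $1\le k\le n$, say that link $k$ is *closed* if $(k-1)/n\approx k/n$, and *open* otherwise. Suppose $f\succsim g$ and $f_{(k)}<g_{(k)}$. At $x=f_{(k)}$ we have $G(x)\le(k-1)/n$ and $F(x)\ge k/n$, so link $k$ is closed by (1) and (2). Conversely, if link $k$ is closed, the pair in (4) shows that rank $k$ has no veto. The vetoing ranks are thus the open links, and these determine the coarsening.

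Now close each link independently with probability $1/2$. Links $1$ and $n$ cannot both be closed in an admissible coarsening, which gives the upper bound.

If the outcome is not an admissible coarsening, there are integers $i,j\ge0$ such that:

- links $i+1,\dots,i+j+1$ and links $n-j-i,\dots,n-j$ are closed;
- link $i$ is open if $i>0$, and link $n-j+1$ is open if $j>0$;
- all the links just listed exist and are distinct.

Indeed, take $i=n\inf C$ and $j=n(1-\sup C')$ for classes violating (3), or $i=j=0$ if every link is closed. For given $i,j$, this event has probability at most $w_iw_j$, where $w_0=1/2$ and $w_i=2^{-i-2}$ for $i\ge1$. The probability of failure is therefore at most $(\sum_iw_i)^2=9/16$. ∎

With atomless beliefs there is a continuum of rules, as Example 2 shows when its interval is varied. The four familiar ones are singled out by their behaviour under conditioning. The preference *conditional on $A$* compares $f$ and $g$ as $\succsim$ compares $fAh$ and $gAh$.

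**Corollary 3** *Let $\succsim$ be a preference of Theorem 1 satisfying B2. Its conditional on every non-null event $A$ is flanked dominance for $P(\cdot\mid A)$, with the original coarsening, if and only if $\succsim$ is one of the four rules of Section 2.1.*

*Proof.* The difference of $(fAh,gAh)$ is $q=P(A)$ times the difference of $(f,g)$ under $P(\cdot\mid A)$. The four rules depend only on signs, so they have the property. Conversely, assume the property. If all classes are points, the rule is stochastic dominance. Otherwise $u\approx v$ for some $u<v$, and conditioning the test (4) gives $qu\approx1-q(1-v)$ for every $q\in(0,1]$. So $(0,1)$ lies in one class, which leaves only the other three rules. ∎

## 5 STATES RANKED BY PLAUSIBILITY

Axiom B leaves out unequally plausible states on a finite space, and in particular most possibilistic beliefs. We do not classify the preferences in that setting, but we can say what becomes of the oligarchy. Here $S$ is finite. We keep S2, OS and R, and replace T, S3 and B by the following axioms.

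**Axiom QT (Quasi-transitivity).** $\succ$ is transitive.

**Axiom M (Monotonicity).** If $x>y$, then $x\succ y$. If $f'\ge f$ and $f\succ g$, then $f'\succ g$. If $f\succ g$ and $g\ge g'$, then $f\succ g'$.

Let $f^{st}$ denote $f$ with its values at $s$ and $t$ exchanged.

**Axiom PL (Plausibility order).** There is a weak order $\trianglerighteq$ on $S$ with the following property. If $s\trianglerighteq t$, $f\succ g$, $f(t)\ge f(s)$ and $g(t)\le g(s)$, then $f^{st}\succ g^{st}$.

Thus a strict preference survives when the more favourable of two comparisons is moved to a state that is at least as plausible. The possibilistic and necessity lifting rules of Fargier and Perny satisfy these axioms. So does every preference satisfying T, S2, S3 and OS whose states are pairwise comparable under $\succsim_L$, since then $f^{st}\succsim f$ and $g\succsim g^{st}$ in PL.

**Theorem 2** *Let $S$ be finite, and assume QT, M, S2, OS, PL and R. There is a unique nonempty event $O$ such that:*

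*i) $\min_Of>\max_Og$ implies $f\succ g$;*

*ii) $f\succ g$ always implies $\min_Of\ge\min_Og$, or $f\succ g$ always implies $\max_Of\ge\max_Og$.*

*Moreover, if $t\in O$ and $s\trianglerighteq t$, then $s\in O$.*

*Proof.* List the states by decreasing plausibility, breaking ties arbitrarily. By M, the event $S$ satisfies i). Let $O$ be the shortest nonempty initial segment satisfying i), and let $t$ be its last state. Suppose that both alternatives of ii) fail.

There are $f_0\succ g_0$ and $s\in O$ with $\max_Of_0<g_0(s)$. Put $z=g_0(s)$. Choose $y$ with $\max_Of_0<y<z$, and $x$ below all values of $f_0$ and $g_0$. By i) and M,

$$yOx\succ f_0\succ z\{s\}x.$$

By QT and PL, $yOx\succ z\{t\}x$. These two acts agree outside $O$. So S2 and OS give

$$yOh\succ(z\{t\}x)Oh\qquad\text{for all }x<y<z\text{ and all }h.\tag{7}$$

Likewise, there are $f_1\succ g_1$ and $s\in O$ with $f_1(s)<\min_Og_1$. Put $x=f_1(s)$. Choose $y$ with $x<y<\min_Og_1$, and $z$ above all values of $f_1$ and $g_1$. Then $x\{s\}z\succ g_1\succ yOz$, and the same steps give

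$$(x\{t\}z)Oh\succ yOh\qquad\text{for all }x<y<z\text{ and all }h.\tag{8}$$

Let $f,g$ be acts and $x_1<x_2<x_3<x_4$ be levels such that $g\le x_1$ and $f\ge x_4$ on $O\setminus\{t\}$. Take $x<\min(x_1,f(t))$ and $z>\max(x_4,g(t))$. By (8), i) and (7),

$$f\ \ge\ (x\{t\}x_4)Of\ \succ\ x_3Of\ \succ\ x_2Og\ \succ\ (z\{t\}x_1)Og\ \ge\ g.$$

Hence $f\succ g$. If $O=\{t\}$, this applies to $f=g$, which is absurd. Otherwise $O\setminus\{t\}$ satisfies i), contrary to the choice of $O$. This proves ii).

Suppose that $O$ and $O'$ both satisfy i) and ii), and that $s\in O\setminus O'$. Property i) for $O'$ gives $1\{s\}3\succ2$ and $2\succ3\{s\}1$. These contradict the two alternatives of ii) for $O$. So $O\subseteq O'$, and equality follows by symmetry. By uniqueness, $O$ is an initial segment however ties are broken, which proves the last assertion. ∎

Under QI, part i) says that $O$ is decisive and part ii) that each of its states has a veto, so $O$ is the predominant event of Fargier and Perny. Without QI, the veto is held by the worst or by the best consequence over $O$. Boutilier (1994), Tan and Pearl (1994) and Brafman and Tennenholtz (1996) build qualitative criteria from the most plausible states or from extreme consequences. Theorem 2 derives both features from the axioms, although $O$ may span several levels of plausibility, and may be all of $S$.

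## 6 CONCLUSIONS

Giving up independence while keeping ordinality does open new possibilities, as Fargier and Perny expected. Transitivity, the sure-thing principle and probabilistic beliefs are compatible with a purely ordinal scale of consequences. For equiprobable or atomless beliefs and a rich enough scale, Theorem 1 lists every way of combining them with state independence. It also shows what the lack of commensurability costs: each such preference is a fragment of leximin or of leximax.

Two cases remain open. The first is the exact classification on a fixed finite space with unequal probabilities. Admissible coarsenings of $[0,1]$ still give transitive rules there, since the sufficiency part of Lemma 4 does not use divisibility, but we do not claim that they are the only ones. The second is the classification under incomplete likelihood relations, such as those defined by families of probability or possibility distributions.
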